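# The Sample Cost of Polynomial-Time Stopping in Sequential Spectral Clustering of Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential spectral clustering of $M$ independent data sequences with unknown distributions. The target is the partition that spectral clustering, with exact $K$-means, returns from the true pairwise distances. The error probability must be at most $\delta$ on every instance. We ask how close a polynomial-time algorithm can come to $T^*$, the information-theoretic lower bound on the number of samples per sequence for the given instance. We consider regular instances, which have a unique partition, clusters of at least three sequences and a finite condition number $\kappa$. We ignore logarithms and factors polynomial in $M$ and $\kappa$. With unlimited computation, $T^*$ samples suffice. For two clusters, we give a polynomial-time algorithm that uses $(T^*)^{5/4}$ samples. For the Gaussian kernel, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $5/4$ cannot be lowered, and no finite exponent is possible for any fixed $K\ge3$. In the latter case, under the randomized Exponential Time Hypothesis, every polynomial-time algorithm needs $2^{\Omega(M)}$ samples on some instances where polynomially many suffice.

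## I. Introduction

Data sequence clustering groups streams of samples according to the distances between their unknown distributions. In the sequential setting, the algorithm receives one sample from each stream per round and must decide when it has seen enough. Sequential algorithms are known for $K$-medoids [1] and single linkage [2]. Chandran, Reddy and Bhashyam [3] introduced the corresponding problem for the spectral clustering algorithm (SPEC) of Ng, Jordan and Weiss [4]. Their goals are to minimize the number of samples at a given error probability and to keep the computation low. They prove exponential consistency of their algorithm SEQ-SPEC on well-separated instances, with constants that depend on the unknown instance. They give no lower bound, and whether both goals can be met is left open.

Optimality has mainly been studied in bandit clustering. Asymptotically optimal algorithms, as the error probability tends to zero, are given in [5] for Gaussian arms and in [6] for single linkage with reduced computation. A nonparametric model is studied in [7]. For the related problem of combinatorial best-arm identification, asymptotic optimality is compatible with polynomial time [8]. None of these works treats the spectral target. The stability of spectral clustering is usually measured by the eigengap, or by the distance to a graph with zero eigengap [9]. A stopping rule needs a different quantity, the distance to an instance with a different partition.

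In this work, we show that the two goals conflict, and we determine the price of efficiency. The table gives the sample complexity on regular instances, up to logarithms and factors polynomial in $M$ and $\kappa$. The lower bounds in the last column are for the Gaussian kernel and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Clusters | Unlimited computation | Polynomial time |
|---|---|---|
| $K=2$ | $T^*$ | $(T^*)^{5/4}$, and the exponent is optimal |
| fixed $K\ge3$ | $T^*$ | not bounded by any power of $T^*$ |

For fixed $K$, the $K$-means step of SPEC can be solved exactly in polynomial time [10]. The difficulty therefore lies in deciding when to stop. It rests on worst-case assumptions, unlike gaps derived from planted problems [11].

The exponent $5/4$ comes from the boundary between cubic and quartic polynomials. Third-order local optimality is tractable [12], [13], whereas nonnegativity of quartic forms is hard [14]. We build on these ideas. The new ingredients are a perturbation theory for the partition returned by SPEC, a positivity test for cubics on a ball of reduced radius, and encodings of hard problems in the row normalization of SPEC.

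## II. Problem Setup and Preliminaries

An instance $P=(p_1,\dots,p_M)$ consists of $M$ distributions. In each round we observe one sample from each $p_i$, and all samples are independent. Fix $K\ge2$, a rational $\sigma>0$ and a positive definite kernel with $0\le k\le1$. Let $\mu_i(x)=\mathbb E_{X\sim p_i}k(x,X)$. The Maximum Mean Discrepancy (MMD) is the kernel norm $d_{ij}=\|\mu_i-\mu_j\|$. The affinity matrix $A(P)$ has zero diagonal and off-diagonal entries
$$A_{ij}=\exp(-d_{ij}^2/2\sigma^2)\in[a_0,1],\qquad a_0=e^{-1/\sigma^2}.$$

We call a symmetric zero-diagonal matrix *admissible* if its other entries lie in $[a_0/4,2]$. For such a matrix $A$, let $W$ be the diagonal matrix of row sums and let $L=W^{-1/2}AW^{-1/2}$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M$. Let the columns of $Z$ be $K$ leading orthonormal eigenvectors. The *spectral points* are the normalized rows $y_i=Z_i/|Z_i|$. A partition $D$ into $K$ nonempty clusters with centroids $c_k$ has cost
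$$J(D)=\sum_{k}\sum_{i\in D_k}|y_i-c_k|^2 .$$
We write $\mathrm{SPEC}(A)$ for the set of partitions that minimize $J$ for some choice of $Z$.

An algorithm stops at a round $N\ge1$ and outputs a partition. It is *$\delta$-correct* if, on every instance $P$, the probability that it stops with an output outside $\mathrm{SPEC}(A(P))$ is at most $\delta$. We take $\delta\le1/20$ throughout. It is *efficient* if its total running time through round $t$ is polynomial in $M$, $t$ and $\log(1/\delta)$. It may be randomized, and it may request kernel values between samples to any number of bits.

Suppose that $\mathrm{SPEC}(A(P))=\{D\}$. With $\mathrm{KL}(P\|Q)=\sum_i\mathrm{KL}(p_i\|q_i)$, define
$$I(P)=\inf_{Q:\,D\notin \mathrm{SPEC}(A(Q))}\mathrm{KL}(P\|Q),\qquad T^*(P)=\max\{1,1/I(P)\}.$$
Let $m=\binom M2$, and let $\Sigma$ be the $m\times m$ covariance matrix of
$$\xi_{ij}=(\mu_i-\mu_j)(X^{(i)})+(\mu_j-\mu_i)(X^{(j)}),\qquad X^{(i)}\sim p_i .$$
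Up to a constant, $\Sigma$ is the asymptotic covariance of the squared MMD estimates. The *condition number* is $\kappa(P)=\max\{1,1/\lambda_{\min}(\Sigma)\}$. We call $P$ *regular* if its partition is unique, every cluster has at least three members, and $\kappa$ and $T^*$ are finite.

Write $\|\cdot\|_\infty$ for the largest absolute entry. A partition $D$ is *$s$-stable at $A$* if every symmetric zero-diagonal $A'$ with $\|A'-A\|_\infty\le s$ is admissible and has $D\in\mathrm{SPEC}(A')$. The *stability radius* $r(P)\le1$ is the supremum of such $s$ at $A(P)$.

**Notation.** Constants $c,c_1,\dots$ depend only on $K$, $\sigma$ and the kernel. We write $X\lesssim Y$ if $X\le M^cY$, and $X=O_M(Y)$ if $|X|\lesssim Y$. Thus $X\gtrsim1$ means $X\ge M^{-c}$. A quantity is *small* if it is at most $M^{-c}$ for a sufficiently large $c$. The first column of $Z$ is $(\sqrt{\pi_i})_i$, where $\pi_i=W_{ii}/\operatorname{tr}W\gtrsim1$. Hence row normalization is $O_M(1)$-Lipschitz.

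## III. Certified Sequential Spectral Clustering Algorithm (CERT-SPEC)

CERT-SPEC handles $K=2$. It stops once it can prove that one partition is correct throughout a confidence region. The proof is supplied by the following subroutine.

**Lemma 1.** *Let $K=2$. There are a constant $c_*$ and a deterministic polynomial-time procedure $\mathrm{TEST}(\hat A,s)$, defined for rational admissible $\hat A$ and for $s\in(0,1)$ with $s^{1/4}$ rational, with the following properties.*

1. *If it returns $D$, then $D\in\mathrm{SPEC}(A')$ for all admissible $A'$ with $\|A'-\hat A\|_\infty\le s^{5/4}/M^{c_*}$.*
2. *It returns a partition whenever some partition with both clusters of size at least three is $s$-stable at $\hat A$.*

Let $\hat A(t)$ be the affinity matrix of the empirical distributions after $t$ rounds, computed to accuracy $\min\{1/t,a_0/2\}$. Define
$$\varepsilon_t=\frac{4+2\sqrt{\log(2M^2t^2/\delta)}}{\sigma\sqrt t}+\frac1t .$$

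**Algorithm 1: CERT-SPEC.** For $t=1,2,\dots$:

1. Observe a sample from each sequence and compute $\hat A(t)$.
2. Choose a power of two $a_t$ with $1\le a_t/(M^{c_*}\varepsilon_t)^{1/5}\le4$, and put $s_t=a_t^4$.
3. If $s_t<1$ and $\mathrm{TEST}(\hat A(t),s_t)$ returns $D$, stop and output $D$.

## IV. Performance Analysis of CERT-SPEC

We first show that $T^*$ is the right benchmark (Theorem 1), and then analyze CERT-SPEC (Theorem 2). Complete proofs are in the Technical Appendix. The next lemma relates perturbations of the affinity matrix to perturbations of the instance.

**Lemma 2.** *For all instances, $\|A(P)-A(Q)\|_\infty^2\lesssim\mathrm{KL}(P\|Q)$. Conversely, let $\kappa=\kappa(P)<\infty$, and let $A'$ be symmetric with zero diagonal and $\varepsilon=\|A'-A(P)\|_\infty\le(M\kappa)^{-c}$. Then $A'=A(Q)$ for some $Q$ with $\mathrm{KL}(P\|Q)\le(M\kappa)^c\varepsilon^2$. Consequently, regular instances satisfy*
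$$T^*\lesssim r^{-2}\le(M\kappa)^{c_1}T^* .$$

**Theorem 1.** *For any fixed $K$ and any regular instance, every $\delta$-correct algorithm satisfies*
$$\mathbb E[N]\ge\max\Big\{1,\ \frac1{I}\log\frac1{2.4\delta}\Big\}\ge T^* .$$
*Without a computational constraint, there is a $\delta$-correct algorithm with $\mathbb E[N]\le(M\kappa)^cT^*\log(T^*/\delta)$ on all regular instances.*

*Proof sketch.* The lower bound is the standard change of measure. For the upper bound, stop when some partition is $\varepsilon_t$-stable at $\hat A(t)$. ∎

**Theorem 2.** *For $K=2$, CERT-SPEC is efficient and $\delta$-correct. On every regular instance,*
$$\mathbb E[N]\le(M\kappa)^c\,(T^*)^{5/4}\log(T^*/\delta).$$

*Proof sketch.* With two clusters, stability radius $r$ forces both the eigengap and the cost margin to be $\gtrsim r$. The cubic Taylor model of the margin then has error $O_M((\varepsilon/r)^4)$ at distance $\varepsilon$. This is below the margin when $\varepsilon$ is about $r^{5/4}$. Positivity of the cubic model can be certified in polynomial time, losing only a polynomial factor in the radius. ∎

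## V. Limits of Computationally Efficient Sequential Spectral Clustering

In this section, $k$ is a Gaussian kernel on $\mathbb R^d$, with any fixed dimension and rational bandwidth. Both lower bounds use the following two lemmas. The first lets us prescribe eigenvectors.

**Lemma 3.** *Let $M$ be even and large. Let $H$ be positive semidefinite of order $M/2$, with $H\mathbf 1=0$ and $\|H\|\le3$. There is an instance $P_H$, with two "twin" sequences for each index of $H$, such that:*

1. *$\kappa(P_H)\lesssim1$ and $\|A(P_H)-A(P_{H'})\|_\infty\le\|H-H'\|$.*
2. *All degrees are equal. If $Hh=\chi h$ and $h\perp\mathbf 1$, then $h$, repeated on twins, is an eigenvector of $L$ with eigenvalue $(-1+2M^{-5}\chi)/(M-1)$. Apart from these and $\lambda_1$, all eigenvalues are at most $-1/(M-1)$.*
3. *The distributions are supported on $M+1$ integer points. Their masses can be computed from $H$ to $b$ bits in time polynomial in $M$ and $b$.*

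**Lemma 4.** *Suppose that $\mathrm{SPEC}(A(P))=\{D\}$ and $I(P)<1/(50t)$. Then every $\delta$-correct algorithm has $\mathbb P_P[N\le t]\le1/5$.*

If instead $\mathbb E[N]\le t/5$, Markov's inequality gives $\mathbb P[N\le t]\ge4/5$. Simulating an efficient algorithm for $t$ rounds distinguishes the two cases in time polynomial in $M$ and $t$.

**Theorem 3.** *Let $K=2$, let the kernel be Gaussian, and fix $\delta\le1/20$. Suppose that, for some $\beta<5/4$ and some $C$, an efficient $\delta$-correct algorithm satisfies $\mathbb E[N]\le(M\kappa)^C(T^*)^\beta$ on all regular instances. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof sketch.* We build an instance whose eigengap and cost margin are both about $\gamma$. Rotating the second eigenvector by $x$ requires a perturbation of size about $\gamma|x|$, and changes the margin by a prescribed quartic form in $x$. If the form is positive definite, then $r\gtrsim\gamma$. If it takes negative values, then $r\lesssim\gamma^{5/4}$. ∎

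**Theorem 4.** *Fix $K\ge3$ and $\delta\le1/20$, and let the kernel be Gaussian. There is a constant $c_0$ with the following property. For an efficient $\delta$-correct algorithm, let $\bar N(M)$ be the supremum of $\mathbb E[N]$ over regular instances with $M$ sequences and $\kappa,T^*\le M^{c_0}$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\bar N(M)$ is not bounded by a polynomial.*
2. *Under the randomized Exponential Time Hypothesis, there is $a>0$ such that $\bar N(M)\ge2^{aM}$ for infinitely many $M$.*

*Proof sketch.* With three or more clusters, a partition can be stable even when the eigengap is tiny. A tiny perturbation can then move the $K$th eigenvector anywhere in a large subspace. We arrange that this can change the partition exactly when the subspace contains a nonzero vector whose entries on a given set have equal magnitude. Deciding this is NP-hard. ∎

## VI. Conclusions

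On regular instances with the Gaussian kernel, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time stopping raises the exponent of $T^*$ from $1$ to exactly $5/4$ for two clusters. For three or more clusters, no exponent suffices.

We have not optimized the factors in $M$ and $\kappa$, and CERT-SPEC is not meant as a practical method. The lower bounds are worst-case statements at fixed $\delta$. Their instances have nearly equal affinities and lie outside the well-separated class of [3], [4]. They do not exclude optimality in the limit $\delta\to0$ with $M$ fixed. The case $\kappa=\infty$ remains open.

## References

[1] S. C. Sreenivasan and S. Bhashyam, "Nonparametric sequential clustering of data streams with composite distributions," *Signal Processing*, 2023.

[2] B. Singh, A. R. Rajagopalan and S. Bhashyam, "Exponentially consistent nonparametric linkage-based clustering of data sequences," *IEEE Trans. Signal Process.*, 2025.

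[3] G. D. Chandran, K. S. Reddy and S. Bhashyam, "Sequential spectral clustering of data sequences," arXiv:2509.09144.

[4] A. Ng, M. Jordan and Y. Weiss, "On spectral clustering: Analysis and an algorithm," *NIPS*, 2001.

[5] J. Yang, Z. Zhong and V. Y. F. Tan, "Optimal clustering with bandit feedback," *JMLR*, 2024.

[6] G. D. Chandran, K. S. Reddy and S. Bhashyam, "Efficient clustering in stochastic bandits," arXiv:2601.09162.

[7] V. Thuot, S. Vogt, D. Ghoshdastidar and N. Verzelen, "Nonparametric kernel clustering with bandit feedback," arXiv:2601.07535.

[8] R.-C. Tzeng, P.-A. Wang, A. Proutiere and C.-J. Lu, "Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits," *NeurIPS*, 2023.

[9] E. Andreotti, D. Edelmann, N. Guglielmi and C. Lubich, "Measuring the stability of spectral clustering," arXiv:1903.05193.

[10] M. Inaba, N. Katoh and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," *SoCG*, 1994.

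[11] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[12] A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization," *COLT*, 2016.

[13] A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," *Adv. Math.*, 2022.

[14] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.*, 1987.

[15] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola, "A kernel two-sample test," *JMLR*, 2012.

[16] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, 2016.

[17] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, 1970.

[18] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, 1965.

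[19] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, 1980.

[20] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[21] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[22] M. Telgarsky and A. Vattani, "Hartigan's method: $k$-means clustering without Voronoi," *AISTATS*, 2010.

# Technical Appendix

Lemmas 5–7 are in Appendix D and Facts 1–5 are in Appendix E. We repeatedly use the following identity. Merging groups with sizes $n_1,n_2$ and centroids $c_1,c_2$ raises $J$ by
$$m_{12}|c_1-c_2|^2,\qquad m_{12}=\frac{n_1n_2}{n_1+n_2}.\tag{1}$$

## A. Proof of the Sample Complexity Bounds (Theorems 1 and 2)

For the lower bound, assume $\mathbb E[N]<\infty$. The event that the algorithm stops with output $D$ has probability at least $1-\delta$ under $P$. It has probability at most $\delta$ under any $Q$ in the definition of $I(P)$. Fact 2 gives the bound.

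The affinity is $(1/\sigma)$-Lipschitz in the distance. By Fact 1 and a union bound, the event $F_t=\{\|\hat A(t)-A(P)\|_\infty\le\varepsilon_t\}$ fails with probability at most $\delta/(2t^2)$. These probabilities sum to less than $\delta$.

Consider the algorithm that stops with output $D$ when $D$ is $\varepsilon_t$-stable at $\hat A(t)$. On $F_t$, an output at round $t$ is correct. If also $2\varepsilon_t<r$, the algorithm has stopped by round $t$. This inequality holds for all $t\ge t_0$, where $t_0\lesssim r^{-2}\log(1/(r\delta))$. Hence $\mathbb E[N]\le t_0+1$, and Lemma 2 proves Theorem 1.

For CERT-SPEC, $s_t^{5/4}/M^{c_*}\ge\varepsilon_t$. By Lemma 1, an output at round $t$ is correct on $F_t$. If $F_t$ holds and $\varepsilon_t+s_t<r$, the true partition is $s_t$-stable at $\hat A(t)$, so the algorithm has stopped by round $t$. Since $s_t\lesssim\varepsilon_t^{4/5}$, we get
$$\mathbb E[N]\lesssim r^{-5/2}\log(1/(r\delta)).$$
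Lemma 2 gives the bound in Theorem 2, and Lemma 1 gives efficiency. ∎

## B. Proof that the Exponent 5/4 Is Optimal (Theorem 3)

**Step 1: A quartic form.** We reduce from the problem of deciding whether a graph on $n_0$ vertices has independence number $\alpha\ge k_0$, where $1\le k_0\le n_0$. With $\mathrm{Adj}$ its adjacency matrix, put
$$B=(2k_0-1)(\mathrm{Id}+\mathrm{Adj})-2\,\mathbf 1\mathbf 1^{\top},\qquad q(x)=\sum_{a,b}B_{ab}x_a^2x_b^2 .$$
By Fact 4, the minimum of $q$ on the unit sphere is $(2k_0-1-2\alpha)/\alpha$. This is at least $1/n_0$ if $\alpha<k_0$, and at most $-1/n_0$ otherwise.

We build two lists $\ell^+,\ell^-$ of linear forms. For each ordered pair with $B_{ab}>0$, add $B_{ab}$ copies of $(x_a+x_b,\,x_a-x_b,\,0,\,0)$ to $\ell^+$ and $B_{ab}$ copies of $(x_a,x_a,x_b,x_b)$ to $\ell^-$. For $B_{ab}<0$, add $|B_{ab}|$ copies with the lists exchanged. Then append the negative of every form to its list. Pad both lists with zeros to a large common length $n\ge n_0$ that is polynomial in $n_0$.

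The odd power sums of each list vanish, and
$$\sum_i\ell_i^+(x)^2=\sum_i\ell_i^-(x)^2\ge|x|^2,\qquad \sum_i\ell_i^+(x)^4-\sum_i\ell_i^-(x)^4=24\,q(x).\tag{2}$$

**Step 2: The cost margin.** Let $M=2(2n+1)$. Define a zero-sum vector $w(x,\gamma)$ with $n$ *right* entries, $n$ *left* entries and one *probe* entry, equal respectively to
$$1+\ell_i^+(x)+\frac{\gamma}{2n},\qquad -1-\ell_i^-(x)+\frac{\gamma}{2n},\qquad -\gamma .$$
Let $\rho$ be the reciprocal of its root mean square, and let $y(u)=(1,u)/\sqrt{1+u^2}$. If the leading eigenvectors are $\mathbf 1$ and $w$, the spectral points are $y(\rho w_a)$, each taken twice.

Suppose that the spectral points of some matrix are within a small distance of those of $w(0,0)$. By Lemma 5, an optimal partition splits none of the three groups. By (1), merging left with right costs $\Omega(n)$, while merging the probe with either costs $O(1)$. So an optimal partition is $D^L$ or $D^R$, in which the probe joins the left or the right group.

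For the points of $w(x,\gamma)$, let $y_0$ be the probe point and $c_L,c_R$ the group centroids. Then
$$\Phi(x,\gamma):=J(D^R)-J(D^L)=\frac{2n}{n+1}\big(|y_0-c_R|^2-|y_0-c_L|^2\big).$$

First take $\gamma=0$. Then $y_0=(1,0)$ and $\rho=\rho_0+O_M(|x|^2)$, where $\rho_0=\sqrt{1+1/(2n)}$. Let $\bar c_L$ be the reflection of $c_L$ in the first axis. The vectors $c_R$ and $\bar c_L$ are the averages of $y(\rho+\rho\ell_i^+)$ and of $y(\rho+\rho\ell_i^-)$. By (2), their Taylor expansions about $\rho$ agree through order three, and
$$c_R-\bar c_L=\frac{\rho_0^4}{n}\,y^{(4)}(\rho_0)\,q(x)+O_M(|x|^5).$$
The difference of squared distances in $\Phi$ equals $\langle c_R+\bar c_L-2y_0,\ c_R-\bar c_L\rangle$. Therefore
$$\Phi(x,0)=b\,q(x)+O_M(|x|^5),\qquad b=\frac{4\rho_0^4}{n+1}\big\langle y(\rho_0)-y_0,\ y^{(4)}(\rho_0)\big\rangle .$$
Differentiation gives
$$y^{(4)}(u)=(1+u^2)^{-9/2}\,(9-72u^2+24u^4,\ 45u-60u^3).$$
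As $n\to\infty$, the inner product in $b$ tends to $2^{-9/2}(39-27\sqrt2)>0$. Hence $b\gtrsim1$.

At the origin, the probe point has $\gamma$-derivative $(0,-\rho_0)$, and the two centroids have $\gamma$-derivative $O(1/n)$. Thus $\partial_\gamma\Phi(0,0)\to4\sqrt2$. The second derivatives of $\Phi$ are $O_M(1)$ near the origin. For small $|x|$ and small $\gamma>0$, we conclude that
$$\gamma+b\,q(x)-O_M(|x|^5)\ \le\ \Phi(x,\gamma)\ \le\ 7\gamma+b\,q(x)+O_M(|x|^5).\tag{3}$$

**Step 3: The instance.** Fix a small $\gamma>0$. Let $\Pi$ be the orthogonal projector onto the span of all $w(x,\gamma)$, and let $\hat w_x$ be the unit vector along $w(x,\gamma)$. Put
$$H_x=\Pi+\gamma\,\hat w_x\hat w_x^{\top},\qquad P=P_{H_0}.$$
By Lemma 3 and (3), $\mathrm{SPEC}(A(P))=\{D^L\}$.

*Case $\alpha<k_0$.* By (3), $\Phi(x,\gamma)\ge\gamma$ for all small $|x|$, with a threshold that does not depend on $\gamma$. Perturb $A(P)$ by at most $\varepsilon=\gamma/M^c$. By Lemma 3 and Fact 3, the new second eigenvector is within $O_M(\varepsilon/\gamma)$ of the old one, up to sign. It is also within $O_M(\varepsilon)$ of the range of $\Pi$, repeated on twins. Its projection onto that range is therefore proportional to some $w(x,\gamma)$, and $|x|\lesssim\varepsilon/\gamma$ by (2). The first eigenvector moves by $O_M(\varepsilon)$.

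The new spectral points are thus within $O_M(\varepsilon)$ of those of $w(x,\gamma)$. For large $c$, the margin is at least $\gamma-O_M(\varepsilon)>0$. So $r(P)\gtrsim\gamma$. By Lemmas 2 and 3, $P$ is regular, with $\kappa\lesssim1$ and $T^*\lesssim\gamma^{-2}$.

*Case $\alpha\ge k_0$.* Along some ray, $q(x)\le-|x|^4/n_0$. By (3), $\Phi(x,\gamma)<0$ for some $x$ with $|x|\lesssim\gamma^{1/4}$. The only partition of $A(P_{H_x})$ is then $D^R$, and $\|H_x-H_0\|\lesssim\gamma^{5/4}$. Lemmas 2 and 3 give $I(P)\lesssim\gamma^{5/2}$.

**Step 4: The decision.** We may assume that $\beta$ is positive and rational. In the first case, the assumed algorithm has $\mathbb E[N]\le t/5$ for $t=\lceil M^{C'}\gamma^{-2\beta}\rceil$, where $C'$ does not depend on $\gamma$. Since $2\beta<5/2$, choosing $\gamma=M^{-a}$ with a large integer $a$ gives $I(P)<1/(50t)$ in the second case.

Now $t$ is polynomial in $n_0$. By Lemma 3, we can simulate $t$ rounds of $P$ in polynomial time, to within $1/100$ in total variation. By Lemma 4, observing whether the algorithm stops decides the independent set problem with bounded error. ∎

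## C. Proof of the Gap for Three or More Clusters (Theorem 4)

**Step 1: Linear forms.** Take a NAE-3SAT formula with at least two variables. List the forms $x_a$, one per variable, the forms $\pm x_a\pm x_b\pm x_c$ given by the literals of each clause, and the negatives of all these. Call the list $\ell_1,\dots,\ell_n$.

If the formula is satisfiable, some $x$ has $\ell_i(x)^2=1$ for all $i$. If it is not, every $x$ satisfies
$$|\ell_i(x)^2-1|\ge\tfrac12\quad\text{for some } i.\tag{4}$$
Indeed, otherwise all $|x_a|>0.7$, and a clause violated by the signs of $x$ has $|\ell_i(x)|>2.1$, a contradiction.

**Step 2: The configuration.** Fix distinct points $z_1,\dots,z_K\in\mathbb R^{K-2}$ with algebraic coordinates, mean zero and identity covariance. Let $b_k$ be the unit vector along $(1,z_k)$. Number the points so that $b_1,b_2$ is a closest pair. By the spherical triangle inequality, each point of the arc from $b_1$ to $b_2$ is strictly closer to one of its endpoints than to any other $b_k$.

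For constants $\zeta>0$ and $\Lambda\in\mathbb N$, and a parameter $\tau\in[0,1]$, place

- $\Lambda n$ *anchors* at each of $z_1\pm\zeta e_1$, and $2\Lambda n$ anchors at each $z_k$ with $k\ge2$;
- $n$ *formula points* at $z_1$;
- $n$ *probe points* at $(1-\tau)z_1+\tau z_2$.

There are $\omega n$ points, where $\omega=2K\Lambda+2$. We set $M=2\omega n$, and may assume that $n$ is large. Center the positions and multiply them by the inverse square root of their covariance. Call the results $u_a$. This affine map tends to the identity as $\zeta\to0$ and $\Lambda\to\infty$, uniformly in $\tau$ and $n$.

Let $V$ be the space of vectors equal to $(\ell_i(x))_i$ on the formula points and zero elsewhere. The forms sum to zero, so $V$ is orthogonal to $\mathbf 1$ and to the columns of $u$. For $v\in V$ with mean square one, consider the spectral points obtained by normalizing the rows $(1,u_a,v_a)$, each taken twice.

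Let $D^1$ and $D^2$ be the partitions that put the anchors of $z_k$ in cluster $k$, the formula points in cluster 1, and the probe in cluster 1 or 2 respectively. We claim that $\zeta$ and $\Lambda$ can be fixed so that every optimal partition is $D^1$ or $D^2$. The claim covers all $\tau$ and $v$, and all spectral points within a small distance of these.

To prove it, first let $\Lambda=\infty$, so that only the anchors carry weight. For $\zeta$ near zero, the unique optimal centers are the anchor centroids $(c_k,0)$, with $c_k$ near $b_k$. We have $|c_1|<1$ and $|c_k|=1$ for $k\ge2$. Let $p$ be the unit vector along $(1,u_a)$ for a formula point $a$. Every formula point has the form $(p\cos\theta,\sin\theta)$ with $\cos\theta\ge0$. Its squared distance to center $k\ge2$ exceeds that to center 1 by
$$1-|c_1|^2+2\cos\theta\,\langle p,c_1-c_k\rangle\ \ge\ 1-|c_1|^2>0,$$
because $\langle p,c_1-c_k\rangle$ is near $1-\langle b_1,b_k\rangle>0$. Anchors prefer their own center, and probe points prefer one of the first two centers, also by constant margins.

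Fix such a $\zeta$. As $\Lambda\to\infty$ and the perturbation tends to zero, the average $K$-means objective converges uniformly over centers in the unit ball, and uniformly in $n,\tau,v$. The optimal centers therefore converge, and these preferences persist for a large constant $\Lambda$. By Lemma 5, the probe is not split. This proves the claim.

**Step 3: Tuning the probe.** Write $v_i=\sqrt\omega\,\ell_i(x)$ on the formula points, so that $\sum_i\ell_i(x)^2=n$. For a formula point $a$, let
$$\varphi(s)=\big(1+\omega s/(1+|u_a|^2)\big)^{-1/2}.$$
The last coordinates of the formula points cancel in pairs. These $n$ points therefore sum to $(n\varphi(1)+\Delta)(p,0)$, where
$$\Delta=\sum_i\big[\varphi(\ell_i^2)-\varphi(1)-\varphi'(1)(\ell_i^2-1)\big]\in[0,n].$$
If all $\ell_i^2=1$, then $\Delta=0$. By strict convexity of $\varphi$, there is a constant $\Delta_0\in(0,1)$, independent of $\tau$, such that (4) implies $\Delta\ge\Delta_0$.

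Let $y_0$ be the probe point. Let $c_1,c_2\in\mathbb R^K$ now denote the centroids of the first two clusters without the probe. By (1),
$$\Phi(\tau,\Delta):=J(D^1)-J(D^2)=m_1|y_0-c_1|^2-m_2|y_0-c_2|^2,$$
where $m_1,m_2\ge n$ and $m_1/m_2\to1$ as $\Lambda\to\infty$. The vector $v$ enters only through $\Delta$, and
$$\partial_\Delta\Phi=\frac{2m_1}{(2\Lambda+1)n}\,\big\langle c_1-y_0,\,(p,0)\big\rangle .$$

We have $\Phi(0,\Delta_0/2)<0<\Phi(1,\Delta_0/2)$, and $\Phi$ is $O_M(1)$-Lipschitz in $\tau$. A search over a grid of polynomial size finds a rational $\tau$ for which $|\Phi(\tau,\Delta_0/2)|$ is small.

Provided $\zeta$ was chosen close enough to zero and $\Lambda$ large enough, $y_0$ is then near the midpoint of the arc from $b_1$ to $b_2$, while $c_1$ and $(p,0)$ are near $(b_1,0)$. Hence $\partial_\Delta\Phi$ is at least a positive constant on $[0,n]$. It follows that
$$\Phi(\tau,0)<0,\qquad \Phi(\tau,\Delta)\gtrsim1\quad\text{for }\Delta\ge\Delta_0.\tag{5}$$

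**Step 4: The instance.** Let $\Pi_u$ and $\Pi_V$ be the orthogonal projectors onto the columns of $u$ and onto $V$. Put
$$H_v=3\Pi_u+\Pi_V+2^{-M}vv^{\top}/|v|^2 .$$
Let $v_0$ correspond to a multiple of $x=e_1$, and let $P=P_{H_{v_0}}$. The form $x_2$ vanishes there, so (4) holds. Hence $\mathrm{SPEC}(A(P))=\{D^2\}$.

Suppose that the formula is unsatisfiable, and perturb $A(P)$ by a small $\varepsilon$. The eigenvalues of $L$ belonging to $\mathrm{span}(\mathbf 1,u)$, to $V$, and to the remaining space are separated by gaps $\gtrsim1$. By Fact 3, the first $K-1$ new eigenvectors span a space within $O_M(\varepsilon)$ of $\mathrm{span}(\mathbf 1,u)$, and any $K$th eigenvector is within $O_M(\varepsilon)$ of $V$. Up to an orthogonal transformation, the new spectral points are therefore within $O_M(\varepsilon)$ of those of some $v\in V$. By (4) and (5), the optimal partition is still $D^2$. So $r(P)\gtrsim1$, and $P$ is regular with $\kappa,T^*\le M^{c_0}$ for a constant $c_0$.

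Suppose that the formula is satisfiable. Some $v$ has $\Delta=0$, and by (5) the only partition of $A(P_{H_v})$ is $D^1$. Since $\|H_v-H_{v_0}\|\le2^{-M}$, Lemmas 2 and 3 give $I(P)\lesssim4^{-M}$.

By Lemma 4, simulating $t$ rounds decides the formula with bounded error whenever $5\bar N(M)\le t\le2^M$. The time is polynomial in $M$ and $t$, and $M$ is linear in the size of the formula. A polynomial bound on $\bar N$ thus gives $\mathrm{NP}\subseteq\mathrm{BPP}$. If, for every $a>0$, we had $\bar N(M)<2^{aM}$ for all large $M$, we would contradict the randomized Exponential Time Hypothesis by Fact 5. ∎

## D. Technical Results Used in the Main Theorems

For $K=2$, write $Z_i=\sqrt{\pi_i}\,(1,f_i)$. Then $Af=\lambda_2Wf$ and $y_i=y(f_i)$, where $y(u)=(1,u)/\sqrt{1+u^2}$. The vector $f$ is *normalized*, meaning that $\sum\pi_if_i=0$ and $\sum\pi_if_i^2=1$. In particular, $|f|\lesssim1$. A bipartition is an *$h$-cut* of $f$ if all values of $f$ on one side exceed all values on the other by at least $h$. A *cut* is an $h$-cut for some $h>0$. Put $\eta=1/(4M^2)$.

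**Lemma 5.** *In an optimal partition, spectral points in different clusters are at least $\eta$ apart. For $K=2$, an optimal partition is an $\eta$-cut of $f$.*

*Proof.* Consider two clusters whose centroids $c_1,c_2$ are at distance $e$. Merging them costs at most $Me^2$. After the merge, moving any point into a new cluster saves at least its squared distance to its centroid. By optimality, every point is within $\sqrt M e$ of one of the $K-1$ centroids. So the matrix $Y$ of spectral points is within Frobenius distance $Me$ of a matrix of rank less than $K$. Since $|Z_i|\le1$, we have $Y^{\top}Y\succeq Z^{\top}Z=\mathrm{Id}$. Hence $e\ge1/M$.

We now use single-point moves, as in [22]. Let $i$ be in the first cluster. If $n_1\ge2$, moving $i$ to the second cluster does not help, so
$$\frac{n_1}{n_1-1}|y_i-c_1|^2\le\frac{n_2}{n_2+1}|y_i-c_2|^2 .$$
Thus $|y_i-c_1|\le(1-1/M)|y_i-c_2|$, which also holds when $n_1=1$. It follows that $|y_i-c_2|-|y_i-c_1|\ge e/(2M)$. The left side is a 2-Lipschitz function of the point and is negative on the second cluster. This proves the first assertion.

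For $K=2$, a line strictly separates the clusters, and the points lie on an open half circle. So in the order of $f$ there are at most three runs. Suppose that there are three, with sizes $n_1,n_2,n_3$ and centroids $c_1,c_2,c_3$. For $i,j,k$ in the respective runs, $\langle y_i-y_j,y_k-y_j\rangle\le0$. This expression is convex in $y_j$ and affine in each of $y_i$ and $y_k$. Averaging gives $|c_1-c_3|^2\ge|c_1-c_2|^2+|c_3-c_2|^2$. Hence
$$m_{13}|c_1-c_3|^2\ge\min\{n_1|c_1-c_2|^2,\ n_3|c_3-c_2|^2\}.$$
The centroids are distinct, $m_{12}<n_1$ and $m_{23}<n_3$. By (1), merging some two adjacent runs is strictly better, a contradiction. So the partition is a cut. It is an $\eta$-cut because $y$ is 1-Lipschitz. ∎

**Lemma 6.** *Let $K=2$ and $s>0$. Suppose that $D$ is $s$-stable at $A$ and that both of its clusters have at least three members. Then $\lambda_2-\lambda_3\gtrsim s$, and $J(D')-J(D)\gtrsim s$ for every other cut $D'$ of $f$.*

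*Proof.* Write $[u,v]=uv^{\top}+vu^{\top}$. If $u$ and $v$ have zero sums and disjoint supports, this matrix has zero diagonal and zero row sums. Adding it to $A$ leaves $W$ unchanged.

*The eigengap.* Take distinct $i,k\in D_1$ and distinct $j,l\in D_2$. Put $E=-s[e_i-e_j,\,e_k-e_l]$. The eigenvalue $\lambda_2(A+E)$ is the maximum of $x^{\top}(A+E)x/\operatorname{tr}W$ over normalized $x$. The span of the second and third eigenvectors of $W^{-1}A$ contains a normalized $h$ with $h_i=h_j$. Then $h^{\top}Eh=0$, so $\lambda_2(A+E)\ge\lambda_3$.

By stability and Lemma 5, $D$ is an $\eta$-cut of some maximizer $x$. For this $x$ we have $x^{\top}Ex\le-2s\eta^2$. Hence $\lambda_3\le\lambda_2-2s\eta^2/\operatorname{tr}W$.

*A direction that lowers the margin.* After possibly negating $f$, we have $D=(G_1\cup G_2,\,G_3)$ and $D'=(G_1,\,G_2\cup G_3)$, with $f$ increasing from $G_1$ to $G_3$. Regard
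$$\Phi=J(D')-J(D)=m_{23}|c_2-c_3|^2-m_{12}|c_1-c_2|^2$$
as a function of the vector $f$.

Let $\theta_i=\arctan f_i$, and let $s_{ab}$ be the average of $\sin(\theta_j-\theta_i)$ over $i\in G_a$ and $j\in G_b$. Then $s_{12}\ge0$. Also $s_{23}\gtrsim1$, because $D$ is an $\eta$-cut and $|f|\lesssim1$. Rotating all points of $G_1$, of $G_3$, or of $G_2$ changes $\Phi$ at the respective rates
$$2m_{12}s_{12},\qquad 2m_{23}s_{23},\qquad -2m_{12}s_{12}-2m_{23}s_{23}.$$
So there are $i\in G_1$, $j\in G_2$ and $k\in G_3$ with $\partial_i\Phi\ge0$, $\partial_k\Phi\ge0$ and $-\partial_j\Phi\gtrsim1$. The vector
$$v=-\frac{f_k-f_j}{\pi_i}e_i+\frac{f_k-f_i}{\pi_j}e_j-\frac{f_j-f_i}{\pi_k}e_k$$
is $\pi$-orthogonal to $\mathbf 1$ and $f$. It satisfies $|v|\lesssim1$ and $-\nabla\Phi\cdot v\gtrsim1$. Along the curve obtained by normalizing $f+\tau v$, the second derivative of $\Phi$ is $O_M(1)$.

Suppose that $\Phi(f)\le\nu:=s/M^c$, with $c$ large. Then some normalized $f'$ has $|f'-f|\lesssim\nu$ and $\Phi(f')<0$. The implied constants do not depend on $c$. In particular, $D$ is an $\eta/2$-cut of $f'$.

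*Making $f'$ the second eigenvector.* For a pair $(i,j)\in D_1\times D_2$, put $u=(e_i-e_j)/(f'_i-f'_j)$. Since both clusters have at least three members, there are two more such pairs, disjoint from this one and from each other. Call their vectors $u'$ and $u''$. Then
$$\tfrac12\big([u,u']+[u,u'']-[u',u'']\big)f'=u .$$
The residual $(\lambda_2W-A)f'$ has zero sum and norm $\lesssim\nu$. Using a spanning tree of the complete bipartite graph on $D_1,D_2$, write it as a combination of the vectors $u$ with coefficients $O_M(\nu)$. This gives a symmetric $E$ with zero diagonal, zero row sums and $\|E\|\lesssim\nu$, such that $(A+E)f'=\lambda_2Wf'$.

For large $c$, we have $\|E\|_\infty\le s$. The eigengap bound and Weyl's inequality also give $\lambda_3(A+E)<\lambda_2<1$. So $f'$ is, up to sign, the only second eigenvector for $A+E$. Then $D\notin\mathrm{SPEC}(A+E)$, which contradicts stability. ∎

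**Lemma 7.** *Let $\mathcal B=\{x\in\mathbb R^m:\|x\|_\infty\le1/(64m^2)\}$. There is a polynomial-time test for rational cubic polynomials $\Psi$ that accepts whenever $\Psi\ge1$ on the ball $|x|\le2$, and accepts only if $\Psi>0$ on $\mathcal B$.*

*Proof.* Start at $z=0$. At a point $z\in\mathcal B$, expand $\Psi$ into homogeneous parts,
$$\Psi(z+x)=\tau+g\cdot x+\Psi_2(x)+\Psi_3(x),$$
and put $S(x)=\Psi_2(x)+2\tau|x|^2$. Identify $S$ with a symmetric matrix and $\Psi_3$ with a symmetric tensor. Let
$$\Omega=S\otimes S\otimes \mathrm{Id}+S\otimes \mathrm{Id}\otimes S+\mathrm{Id}\otimes S\otimes S .$$
Repeat the following steps.

1. Reject unless $\tau\ge1$, $S\succ0$ and $\langle\Psi_3,\Omega^{-1}\Psi_3\rangle\le81m^3$.
2. Minimize $U(x)=g\cdot x+2S(x)$ over $x\in\mathcal B-z$. Let $-\Delta$ be the minimum. If $\Delta\le\tau/5$, accept.
3. Otherwise add the minimizer to $z$. Round $z$ to a fixed grid in $\mathcal B$, fine enough that $\Psi$ changes by at most $1/10$.

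*Soundness and running time.* If Step 1 is passed, the Cauchy–Schwarz inequality gives
$$\Psi_3(x)^2\le81m^3\langle x^{\otimes3},\Omega x^{\otimes3}\rangle=243m^3|x|^2S(x)^2 .$$
On $\mathcal B-z$ we have $|x|\le m^{-3/2}/32$, so $|\Psi_3|\le S/2$ there. Therefore
$$\tau-\tau/512+4U(x/4)\ \le\ \Psi(z+x)\ \le\ \tau+U(x).$$
The point $x/4$ is feasible whenever $x$ is. So if $\Delta\le\tau/5$, the left side is positive, and acceptance is correct.

Otherwise Step 3 lowers $\tau$ to at most $0.8\tau+0.1\le0.9\tau$. The number of iterations is thus polynomial in the input length. Each iteration uses rational linear algebra and one convex quadratic program, which takes polynomial time [19]. The grid keeps the bit lengths polynomial.

*Completeness.* Let $\Psi\ge1$ on $|x|\le2$. We show that Step 1 never rejects. Clearly $\tau\ge1$. For a unit vector $x$ and $a\in\{1,\frac12\}$, nonnegativity at $z\pm ax$ gives
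$$|a\,g\cdot x+a^3\Psi_3(x)|\le\tau+a^2\Psi_2(x).$$
The case $a=1$ shows that $S\succeq\tau\,\mathrm{Id}$. Eliminating $g\cdot x$ between the two cases gives $|\Psi_3(x)|\le4\tau+2\Psi_2(x)$. By homogeneity, $|\Psi_3(x)|\le2|x|S(x)$ for all $x$.

Work in an orthonormal eigenbasis of $S$. Take indices, not necessarily distinct, with eigenvalues $h_i\ge h_j\ge h_k$. Put
$$v_1=\sqrt{h_k/h_i}\,e_i,\qquad v_2=\sqrt{h_k/h_j}\,e_j,\qquad v_3=e_k .$$
Each vector $\pm v_1\pm v_2\pm v_3$ has norm at most $3$ and $S$-value at most $9h_k$. So $|\Psi_3|\le54h_k$ at these eight vectors. Polarization gives $|\Psi_3(v_1,v_2,v_3)|\le8\cdot54h_k/48=9h_k$. Equivalently, $(\Psi_3)_{ijk}^2\le81h_ih_j$. The corresponding eigenvalue of $\Omega$ is at least $h_ih_j$. Summing over all triples gives the required bound $81m^3$. ∎

**Proof of Lemma 1.** By Lemma 6, we can choose $\nu=s/M^{c_1}$ so that the following holds in the situation of part 2. At every matrix within $s/2$ of $\hat A$, the eigengap and the margins over all other cuts are at least $\nu$.

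TEST computes the eigengap $\gamma$ of $\hat A$ to within $\nu/4$ and gives up if the result is below $3\nu/4$. It does not give up in the situation of part 2. If it continues, then $\gamma\ge\nu/2$.

*Smoothness.* Identify perturbations of $\hat A$ with vectors $x\in\mathbb C^m$, and consider the ball $|x|\le R_0=\nu/M^{c_2}$, with $c_2$ large. On this ball, $L(\hat A+x)$ is holomorphic and within $\gamma/4$ of $L(\hat A)$. Integrate its resolvent around the boundary of the union of the discs of radius $\gamma/2$ about $\lambda_1$ and $\lambda_2$. The resulting projector $\Pi(x)$ is holomorphic, with $\|\Pi(x)-\Pi(0)\|\lesssim|x|/\nu$.

Since $\Pi_{ii}(0)\ge\pi_i\gtrsim1$, the functions $\Pi_{ij}/(\sqrt{\Pi_{ii}}\sqrt{\Pi_{jj}})$ are holomorphic and $O_M(1)$ on the ball. For real $x$ they equal $\langle y_i,y_j\rangle$, and each cost $J(D)$ is linear in them.

*Candidates.* For real $x$ in the ball, $f$ moves by at most $\eta/20$ in each coordinate, after a choice of sign. TEST computes $f$ at $\hat A$ to within $\eta/20$ and lists the $\eta/2$-cuts of the result. There are fewer than $M$ of them. Throughout the real ball, every listed partition is a cut of $f$. By Lemma 5, every optimal partition is listed.

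*The cubic model.* For listed $D\ne D'$, let $\Phi(x)=J(D')-J(D)$. By Cauchy's estimates on complex lines, $\Phi$ differs from its cubic Taylor polynomial by $O_M((|x|/\nu)^4)$ for $|x|\le R_0/2$. Put $R=s^{5/4}/M^{c_3}$. For large $c_3$, we have $2R\le R_0/2$, and the remainder is at most $\nu/8$ on $|x|\le2R$.

TEST computes a rational cubic $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le\nu/4$ on the real ball $|x|\le2R$. This takes polynomial time. Indeed, $\Phi$ can be evaluated to any polynomial number of bits, and Cauchy's estimates bound the error of finite differences for its Taylor coefficients.

TEST applies Lemma 7 to
$$\Psi(x)=\frac{\tilde\Phi(Rx)-\nu/4}{\nu/2}.$$
It returns $D$ if the test accepts for every other listed $D'$.

Acceptance implies $\Phi>0$ for $\|x\|_\infty\le R/(64m^2)$. So a returned $D$ is optimal on this box, which proves part 1. In the situation of part 2, the stable partition is listed, and it has $\Phi\ge\nu$ on $|x|\le2R$ against every other listed partition. Then $\Psi\ge1$ on $|x|\le2$, and all its tests accept. ∎

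**Proof of Lemma 2.** The MMD between $p_i$ and $q_i$ is at most $\|p_i-q_i\|_1\le\sqrt{2\,\mathrm{KL}(p_i\|q_i)}$. This gives the first assertion.

For the converse, write $\xi-\mathbb E\xi=\sum_ih_i(X^{(i)})$, where each $h_i$ is centered and has entries bounded by 2. For small $\theta\in\mathbb R^m$, define $Q$ by $dq_i=(1+\theta\cdot h_i)\,dp_i$. Each mean embedding moves by a linear function $\nu_i(\theta)$ of norm $\lesssim|\theta|$. Expanding the squared distances gives the exact identity
$$d_{ij}^2(Q)-d_{ij}^2(P)=2(\Sigma\theta)_{ij}+R_{ij}(\theta),\qquad R_{ij}(\theta)=\|\nu_i(\theta)-\nu_j(\theta)\|^2 .$$

Let $e\in\mathbb R^m$ be the change in squared distances that produces $A'$, so that $|e|\lesssim\varepsilon$. When $\kappa^2|e|$ is small, the map $\theta\mapsto(2\Sigma)^{-1}(e-R(\theta))$ is a contraction of the ball $|\theta|\le\kappa|e|$ into itself. Its fixed point gives $A(Q)=A'$. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,
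$$\mathrm{KL}(P\|Q)\le\theta^{\top}\Sigma\theta\lesssim\kappa^2\varepsilon^2 .$$

The first assertion gives $I\gtrsim r^2$, and so $T^*\lesssim r^{-2}$. If $r<(M\kappa)^{-c}$, the converse gives $I\le(M\kappa)^cr^2$. Otherwise $r^{-2}\le(M\kappa)^{2c}\le(M\kappa)^{2c}T^*$. ∎

**Proof of Lemma 3.** Define $E$ with zero diagonal as follows. Between sequences with different indices $a,b$, its entry is $M^{-5}H_{ab}$. Between the twins of $a$, its entry is $2M^{-5}H_{aa}$. The rows of $E$ sum to zero.

Take $M+1$ equally spaced integer points on a line. For a large constant spacing, their kernel matrix satisfies $\frac12\mathrm{Id}\preceq G\preceq\frac32\mathrm{Id}$. Choose an $(M+1)\times M$ matrix $U$ with zero column sums and $U^{\top}GU=\mathrm{Id}$.

Put $\rho=1/(10M)$ and $\Gamma_{ij}=\sigma^2\rho^{-2}\log(1+E_{ij})$. For large $M$, $\|\Gamma\|\le1/2$. The columns $z_i$ of $(\mathrm{Id}+\Gamma)^{1/2}$ are unit vectors. Define
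$$p_i=\frac{\mathbf 1}{M+1}+\rho\,Uz_i .$$
These are probability vectors with all masses at least $1/(2M)$. They have $d_{ij}^2=2\rho^2(1-\Gamma_{ij})$. Hence
$$A(P_H)=e^{-\rho^2/\sigma^2}(\mathbf 1\mathbf 1^{\top}-\mathrm{Id}+E),\qquad L=\frac{\mathbf 1\mathbf 1^{\top}-\mathrm{Id}+E}{M-1}.$$
On vectors that are constant on twins, $E$ acts as $2M^{-5}H$. On the difference of the twins of $a$, it acts as $-2M^{-5}H_{aa}\le0$. This proves part 2 and the Lipschitz bound. Part 3 holds because the construction uses only elementary functions and square roots and inverses of well-conditioned matrices.

It remains to bound $\kappa$. For $\theta\in\mathbb R^m$, put $\theta_{ji}=\theta_{ij}$ and $v_i=\sum_{j\ne i}\theta_{ij}(p_i-p_j)$. View $Gv_i$ as a function on the support. By independence,
$$\theta^{\top}\Sigma\theta=\sum_i\operatorname{Var}_{p_i}(Gv_i).$$
Since $v_i\perp\mathbf 1$, taking the inner product with $v_i$ shows that $|Gv_i-a\mathbf 1|\ge|v_i|/2$ for every real $a$. So the $i$th variance is at least $|v_i|^2/(8M)$. Finally,
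$$|v_i|^2\ge\frac23\,v_i^{\top}Gv_i=\frac23\rho^2\Big|\sum_{j\ne i}\theta_{ij}(z_i-z_j)\Big|^2\ge\frac{\rho^2}{3}\sum_{j\ne i}\theta_{ij}^2 .$$
Therefore $\lambda_{\min}(\Sigma)\gtrsim1$. ∎

**Proof of Lemma 4.** Choose $Q$ with $D\notin\mathrm{SPEC}(A(Q))$ and $\mathrm{KL}(P\|Q)\le1/(50t)$. By Pinsker's inequality, the laws of the first $t$ rounds under $P$ and $Q$ are within $1/10$ in total variation. Under $P$, stopping by round $t$ with output $D$ therefore has probability at most $\delta+1/10$. Stopping with any other output has probability at most $\delta$. The sum is at most $1/5$. ∎

## E. Auxiliary Results from the Literature

**Fact 1** ([15, Theorem 7]). If $0\le k\le1$, the MMD $\hat d_{ij}$ between empirical distributions of $t$ samples each satisfies
$$\mathbb P\big[|\hat d_{ij}-d_{ij}|>4/\sqrt t+u\big]\le2e^{-u^2t/4}.$$

**Fact 2** (change of measure; see [16, Lemma 1]). Suppose that an event determined at a finite stopping time $N$ has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$, where $\delta<1/2$. Then $\mathbb E_P[N]\,\mathrm{KL}(P\|Q)\ge\log(1/(2.4\delta))$.

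**Fact 3** (Weyl; Davis–Kahan [17]). The ordered eigenvalues of symmetric matrices $L,L'$ differ by at most $\|L-L'\|$. Let $\mathcal U'$ be an invariant subspace of $L'$ with eigenvalues in an interval. Let $\mathcal U$ be an invariant subspace of $L$ such that the eigenvalues of $L$ on $\mathcal U^\perp$ are at distance at least $g$ from that interval. Then every unit vector of $\mathcal U'$ is within $\|L-L'\|/g$ of $\mathcal U$.

**Fact 4** (Motzkin–Straus [18]). For a graph with independence number $\alpha$, the minimum of $z^{\top}(\mathrm{Id}+\mathrm{Adj})z$ over probability vectors $z$ is $1/\alpha$.

**Fact 5** ([20], [21]). NAE-3SAT asks for an assignment in which no clause has three equal literals. It is NP-complete, and 3-SAT reduces to it with linear growth in size. The randomized Exponential Time Hypothesis states that, for some $a>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{an})$. By the sparsification lemma, it implies the same statement for NAE-3SAT, with $n$ the number of variables plus clauses.
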